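# The Minimax Error of the Mean Variance Index with Many Classes and Its Application to Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean variance (MV) index measures the dependence between a continuous variable and a categorical one with $R$ classes. It is known to be estimable from $n$ observations when the class proportions lie between $c_1/R$ and $c_2/R$ and $R=O(n^\kappa)$ with $\kappa<1$. We ask how large $R$ can be, and what the best possible error is beyond that range. First, for such balanced classes and $R=n^\kappa$ with $\kappa>1$, the minimax error tends to a step function of $\kappa$. Between jumps it equals $1/\{12T_d(\tau)\}$, where $T_d$ is the Chebyshev polynomial of degree $d=\lfloor1/(\kappa-1)\rfloor$ and $\tau=(c_2+c_1)/(c_2-c_1)$. Second, for arbitrary proportions the minimax error is asymptotic to $\pi R/(32\,n\log R)$ when $\sqrt n\log n\ll R\ll n\log n$. Third, for $J$ predictors with $\log J=o(n)$, we give necessary and sufficient conditions for estimating all their indices at once. With arbitrary proportions the condition is $R=o\{n\log(n/\log 2J)\}$.

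## 1 Introduction

A test of independence decides whether two variables are related. To rank predictors one must also measure how strongly they are related. This becomes difficult when a categorical variable has about as many levels as there are observations, as happens with haplotypes or diagnosis codes. Many classes then appear once or not at all, and a class seen once shows nothing about the spread within it.

Cui, Li and Zhong (2015) introduced the MV index for feature screening, and Cui and Zhong (2018) built a distribution-free test on it. It is one sixth of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), applied to a categorical conditioning variable. Lemma 2.2 of Cui and Zhong (2018) shows that the sample index is consistent if
$$c_1/R\le p_r\le c_2/R\quad\text{for every class }r \tag{1.1}$$
and $R=O(n^\kappa)$ with $\kappa<1$. A union bound extends this to $J$ predictors when $\log J=o(n/R)$. We know of no lower bound for the problem.

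The closest results concern other parameters. For the explained variance in a linear model with unknown design covariance, Verzelen and Gassiat (2018) showed that consistency fails when the dimension exceeds $n^{1+c}$. Kong and Valiant (2018) used polynomial approximation to relate the attainable error to the exponent of the dimension, up to constant factors. For treatment effects with a covariate having $R$ levels, Zeng et al. (2024) obtained a lower bound of order $R/(n\log n)$ and an upper bound of order $R/n+n^{-1/2}$.

We use the method of approximation and moment matching developed by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016, 2019). Our Chebyshev weights are modelled on those of Wu and Yang (2019). Polyanskiy and Wu (2021) brought complex analysis to such problems, and our residue calculation follows the classical interpolation formulas for functions of exponential type (Boas, 1954).

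In this paper, we find the limits of estimation for the MV index, with exact constants for a single predictor. (1) Under (1.1), consistency is possible if and only if $R\le n^{1+o(1)}$. Beyond that point the minimax error climbs an explicit staircase. (2) Without (1.1), consistency is possible if and only if $R=o(n\log n)$, and the leading constant of the error is $\pi/32$. (3) With $J$ predictors, the logarithm of $n$ in these thresholds is replaced by that of $n/\log 2J$.

Section 2 describes the index and the models. Section 3 constructs the estimator and states the theorems. Section 4 evaluates the staircase, and Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2 Mean Variance Index

Let $X$ have a continuous distribution function $F$. Let $Y$ be categorical with $p_r=P(Y=r)$, and write $F_r(x)=P(X\le x\mid Y=r)$. The index is
$$MV(X|Y)=\sum_rp_r\int(F_r-F)^2\,dF=\int\sum_rp_rF_r^2\,dF-\frac13. \tag{2.1}$$
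For a distribution function $G$ on $[0,1]$, put $\gamma(G)=\int_0^1G(1-G)\,du$. This is half the mean absolute difference of two independent draws from $G$. Define
$$w_1(u)=\tfrac12\left(\tfrac13-u+u^2\right),\qquad w_2(u)=\tfrac18 .$$

**Lemma 2.1.** *If $G_r$ is the distribution function of $F(X)$ given $Y=r$, then $MV(X|Y)=\frac16-\sum_rp_r\gamma(G_r)$. Moreover, for every $G$ and for $w\in\{w_1,w_2\}$,*
$$\Big|\gamma(G)-\int w\,dG\Big|\le\int w\,dG. \tag{2.2}$$

The identity follows from (2.1) and $\sum_rp_rG_r(u)=u$. It is the Gini representation of Dang et al. (2021), applied to $F(X)$. Inequality (2.2) says that $0\le\gamma(G)\le2\int w\,dG$. It follows by integrating $G(1-G)\le u^2+(1-2u)G$ for $w_1$, and $G(1-G)\le1/4$ for $w_2$. In particular, $0\le MV\le1/6$.

We observe $n$ independent copies of $(X_1,\dots,X_J,Y)$. Each $X_j$ has a continuous marginal law, and the dependence among predictors is arbitrary. Write $M_j=MV(X_j|Y)$ and $\ell=\log(2J)$. The minimax error over a model $\mathcal P$ is
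$$\mathcal E_J(\mathcal P)=\inf_{\widehat M}\,\sup_{P\in\mathcal P}\,E\max_{j\le J}|\widehat M_j-M_j| .$$
We study two models, in which $R$ and $J$ may depend on $n$.

- In the balanced model $\mathcal B_R$, every class of positive probability satisfies (1.1). The constants $0<c_1\le1\le c_2$ are fixed, with $c_1<c_2$. The number of classes lies between $R/c_2$ and $R/c_1$.
- In the unrestricted model $\mathcal U_R$, there are at most $R$ classes.

**Remark:** Suppose that $X$ and $Y$ are independent and that $\hat R$ classes are observed. The hypergeometric variance formula shows that the usual sample index has conditional mean $(n+1)(\hat R-1)/(6n^2)$. Its bias is thus of order $R/n$ for $2\le R\le n$ equally likely classes, and it is inconsistent when $R\asymp n$.

## 3 Main Results

### 3.1 A Weighted Estimator

Choose $\epsilon\in(0,1/4)$, a function $w\in\{w_1,w_2\}$, and a bounded sequence $(v_k)_{k\ge0}$ with $v_0=0$ and $v_1=1$. Put
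$$\psi(u,u')=\tfrac12\{|u-u'|-w(u)-w(u')\},\qquad m=(1-2\epsilon)n .$$
Compute the empirical distribution function $\hat F_j$ of $X_j$ from the first $\lceil\epsilon n\rceil$ observations. Draw $N\sim\text{Poisson}(m)$ and take the next $N$ observations, reporting zero if there are too few. Let $N_r$ of these fall in class $r$. When $N_r\ge2$, let $\hat\eta_{jr}$ be the average of $\psi$ over all pairs of their values $\hat F_j(X_j)$. The estimator is
$$\widehat M_j=\frac16-\int_0^1w\,du-\frac1m\sum_{r:\,N_r\ge2}(N_r-v_{N_r})\,\hat\eta_{jr}, \tag{3.1}$$
truncated to $[0,1/6]$. Averaging over $N$ removes the randomization without increasing the error.

The weights compensate for classes seen fewer than twice. With $q_k(x)=e^{-x}x^k/k!$, the bias is governed by $V(x)=\sum_kv_kq_k(x)$. Conversely, $v_k$ is the $k$th derivative of $e^xV(x)$ at zero, so it suffices to specify $V$.

Let $T_d(\cos\theta)=\cos d\theta$ and $\tau=(c_2+c_1)/(c_2-c_1)$. For balanced classes we take $w=w_1$ and
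$$V(x)=xe^{-x}\,\frac{T_d\{(a+b-2x)/(b-a)\}}{T_d(\tau)},\qquad a=\frac{c_1m}R,\quad b=\frac{c_2m}R. \tag{3.2}$$
For arbitrary proportions we take $w=w_2$ and
$$V(x)=-\frac{\pi}{\sigma^2}\cos\sqrt{\sigma^2x+\pi^2/4}. \tag{3.3}$$
Both functions are entire, with $V(0)=0$ and $V'(0)=1$. The tuning parameters $d$ and $\sigma$ are specified in the proofs.

### 3.2 Balanced Classes

Our first theorem describes what happens where the known consistency result stops.

**Theorem 3.1.** *(i) Suppose that $\log R/\log n\to\kappa\in(1,\infty)$ and that $1/(\kappa-1)$ is not an integer. Then*
$$\mathcal E_1(\mathcal B_R)\longrightarrow\frac1{12\,T_d(\tau)},\qquad d=\Big\lfloor\frac1{\kappa-1}\Big\rfloor .$$
*(ii) Suppose that $\log R/\log n\to1$ and $R\log n/n\to\infty$. Then*
$$\log\mathcal E_1(\mathcal B_R)\sim-\frac{\log n}{\log(R\log n/n)}\,\operatorname{arccosh}\tau .$$

The steps come from ties in $Y$. For $\kappa>1$, about $n^{1-k(\kappa-1)}$ classes are seen $k+1$ times. Pairs therefore disappear at $\kappa=2$, triples at $\kappa=3/2$, and so on, and each loss removes one degree from the polynomial in (3.2).

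For example, let $3/2<\kappa<2$. Suppose that the classes have two sizes, each contributing equally many pairs. Let $X$ be nearly constant within the classes of one size and independent of the class within the others. Exchanging the two roles changes the index, but singletons and pairs cannot reveal the exchange.

Part (ii) shows that no polynomial rate is possible when $R\asymp n$, however large the fixed average class size. When $R=O(n/\log n)$, the choice $d=0$ in Lemma A.1 does give a polynomial rate.

**Remark:** The obstruction is uncertainty about the proportions. If all $p_r$ equal $1/R$, the choice $V(x)=xe^{-x}(1-Rx/m)$ in Lemma A.1 gives error $O(n^{-1/2}+\sqrt R/n)$ for $R\le n^2$. Knowing the number of classes does not restore consistency. The laws in our lower bound all have the same number $K\asymp R$ of classes, and their proportions are all of order $1/K$.

### 3.3 Arbitrary Class Proportions

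Next we drop condition (1.1).

**Theorem 3.2.** *If $R/(\sqrt n\log n)\to\infty$ and $R/(n\log n)\to0$, then*
$$\mathcal E_1(\mathcal U_R)\sim\frac{\pi}{32}\,\frac{R}{n\log R}.$$

The constant has three sources. The function (3.3) is bounded by $\pi/\sigma^2$, the noise permits $\sigma^2\approx4\log R$, and $\gamma(G)$ lies within $1/8$ of $1/8$. The lower bound shows that none of these can be improved by any estimator.

### 3.4 Many Predictors

Variable selection requires all $J$ estimates to be accurate together. Define
$$h=\log\frac n\ell,\qquad A=\frac{Rh}n,\qquad d_n=\frac h{\log A},\qquad\delta=\frac R{n\log(R/\ell)} .$$

**Theorem 3.3.** *Suppose that $\ell=o(n)$.*

*(i) Let $A\to\infty$. If $d_n$ has a finite limit $d_*$ that is not a positive integer, then all limit points of $12\,T_{\lfloor d_*\rfloor}(\tau)\,\mathcal E_J(\mathcal B_R)$ lie in $[1/2,1]$. If $d_n\to\infty$, then $\log\mathcal E_J(\mathcal B_R)\sim-d_n\operatorname{arccosh}\tau$.*

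*(ii) If $R/\ell\to\infty$, $\delta\to0$ and $\sqrt{\ell/n}=o(\delta)$, then all limit points of $\mathcal E_J(\mathcal U_R)/\delta$ lie in $[\pi/64,\pi/32]$.*

*(iii) $\mathcal E_J(\mathcal B_R)\to0$ if and only if $\limsup h^{-1}\log(R/n)\le0$. Also, $\mathcal E_J(\mathcal U_R)\to0$ if and only if $R=o(nh)$.*

Part (iii) replaces the sufficient condition $\log J=o(n/R)$ by exact ones. For instance, $R=n$ classes and $J=\exp(n^{0.9})$ predictors can be handled with no balance assumption. Whenever the error tends to zero, ranking by (3.1) orders correctly, with probability tending to one, all pairs whose indices differ by a fixed positive amount.

Duplicating a predictor shows that $\mathcal E_J\ge\mathcal E_1$. Hence the upper ends of the intervals in (i) and (ii) are the exact limits when $\log\ell=o(\log n)$.

## 4 Numerical Illustration

The table evaluates the limit in Theorem 3.1(i); it is not a simulation. The ratio $c_2/c_1=2$ is the imbalance used in Example 2 of Cui and Zhong (2018). The value $1/12$ is the error of the constant guess $1/12$.

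| Range of $\kappa$ | $d$ | $c_2/c_1=2$ | $c_2/c_1=3$ |
|---|---|---|---|
| $(2,\infty)$ | 0 | 1/12 | 1/12 |
| $(3/2,2)$ | 1 | 1/36 | 1/24 |
| $(4/3,3/2)$ | 2 | 1/204 | 1/84 |
| $(5/4,4/3)$ | 3 | 1/1188 | 1/312 |

If $\log J=n^\alpha$ with $0<\alpha<1$, Theorem 3.3 moves the jumps from $\kappa=1+1/d$ to $\kappa=1+(1-\alpha)/d$.

## 5 Discussions

We have determined how many classes the MV index can tolerate, with and without balance, for one predictor or exponentially many. Two questions about constants remain open. First, we have not found the exact limit at the jumps of the staircase, or when $R\asymp n\log n$ in the unrestricted model. Second, the bounds in Theorem 3.3 differ by a factor of two when $\log J$ is a power of $n$. In that case some predictors may carry information about the class proportions that helps in estimating the indices of others, and (3.1) does not use it.

## Appendix: Proofs of Theorems

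Constants $C$ may depend on $c_1$, $c_2$ and the fixed parameters $\epsilon$ and $L$. We use the following consequence of the Bernstein and bounded differences inequalities (Boucheron, Lugosi and Massart, 2013). Suppose each of $J$ centered variables is a sum of independent terms bounded by $\beta$, with total variance at most $S$. Then their expected maximal modulus is at most $C(\sqrt{\ell S}+\ell\beta)$. If instead each is a function of independent inputs with bounded differences $\beta_i$, the bound is $C(\ell\sum_i\beta_i^2)^{1/2}$.

We begin with a general upper bound.

**Lemma A.1.** *Let $x_r=mp_r$, $\|v\|=\sup_k|v_k|$ and $S=\sum_r\sum_{k\ge2}v_k^2q_k(x_r)$. The estimator (3.1) satisfies*
$$E\max_j|\widehat M_j-M_j|\le B+C\Big\{\sqrt{\ell/n}+\frac{\sqrt{\ell S}+\ell\|v\|}{n}\Big\}.$$
*For $w=w_2$, $B=(8m)^{-1}\sum_r|V(x_r)|$. For $w=w_1$, $B=\frac1{12}\sup_r|V(x_r)|/x_r$, provided that this supremum over the classes of positive probability is at most one.*

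**Proof of Lemma A.1:** Truncation does not increase the loss, and the observations run out with probability at most $C/n$. We may therefore analyze the untruncated estimator on an infinite sample.

Let $\Gamma=\max_j\|\hat F_j-F_j\|_\infty$, where $F_j$ is the distribution function of $X_j$. For an empirical distribution function based on $n_0$ points, $P(\|\hat F-F\|_\infty>t)\le2e^{-2n_0t^2}$ (Massart, 1990). Hence $E\Gamma\le C\sqrt{\ell/n}$.

Condition on the $\hat F_j$. Let $G_{jr}$ be the law of $\hat F_j(X_j)$ given $Y=r$, and put $\eta_{jr}=\gamma(G_{jr})-\int w\,dG_{jr}$. Since $\psi$ is Lipschitz, Lemma 2.1 gives
$$\Big|M_j-\frac16+\int_0^1w\,du+\sum_rp_r\eta_{jr}\Big|\le C\Gamma .$$
The class samples are independent, $N_r\sim\text{Poisson}(x_r)$, and $E(\hat\eta_{jr}\mid N_r)=\eta_{jr}$ when $N_r\ge2$. As $k-v_k=0$ for $k\le1$, the sum in (3.1) has mean $\sum_r\{x_r-V(x_r)\}\eta_{jr}$. By (2.2), the bias is at most
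$$C\Gamma+\frac1m\sum_r|V(x_r)|\int w\,dG_{jr}\le B+C\Gamma .$$
For $w_1$ we used $\sum_rp_r\int w_1\,dG_{jr}\le1/12+\Gamma$.

Split the sum in (3.1) as $f_j-f_j'$, where $f_j=\sum N_r\hat\eta_{jr}$ and $f_j'=\sum v_{N_r}\hat\eta_{jr}$, both over $N_r\ge2$. Since $|\psi|\le1/2$, Bernstein's inequality gives $E\max_j|f_j'-Ef_j'|\le C(\sqrt{\ell S}+\ell\|v\|)$.

A class of size $k\ge2$ contributes $2(k-1)^{-1}\sum_{\text{pairs}}\psi$ to $f_j$. Adding one observation therefore changes $f_j$ by at most $3/2$. Given $N$, bounded differences show that the expected value of $\max_j|f_j-E(f_j\mid N)|$ is at most $C\sqrt{\ell N}$. Also, every $E(f_j\mid N)$ is $3/2$-Lipschitz in $N$. Thus $E\max_j|f_j-Ef_j|\le C\sqrt{\ell m}$. ∎

For the lower bounds, fix $L\ge2$ and continuous distribution functions $H_0,\dots,H_L$. Put $\bar H=L^{-1}\sum_{l=1}^LH_l$. For each $n$, choose an integer $K$, a number $x_0\ge0$, a probability measure $\mu$ on $[0,\infty)$ and a signed measure $\nu$ with $|\nu|\le\mu$. Write $\mu_k=\int q_k\,d\mu$ and $\nu_k=\int q_k\,d\nu$, and define
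$$s=x_0+K\!\int x\,d\mu,\qquad F_*=\frac{x_0}sH_0+\Big(1-\frac{x_0}s\Big)\bar H,$$
$$D=\int\Big(\frac1L\sum_{l=1}^LH_l^2-\bar H^2\Big)dF_*,\qquad\Delta=\frac{KD}{2s}\int x\,d\nu .$$

**Lemma A.2.** *Suppose that $\Delta>0$, $\liminf s/n>1$, and*
$$K\sum_{k\ge2}\frac{\nu_k^2}{\mu_k}=o(\ell),\qquad\ell K\int x^2\,d\mu=o(s^2\Delta^2). \tag{A.1}$$
*Let $x_1,\dots,x_K$ be independent with law $\mu$. Suppose that the proportions $p_r=x_r/\sum_{i=0}^Kx_i$, $0\le r\le K$, are allowed by $\mathcal P\in\{\mathcal B_R,\mathcal U_R\}$ with probability tending to one. Then $\mathcal E_J(\mathcal P)\ge(1/2-o(1))\Delta$. If $J=1$, then $\mathcal E_1(\mathcal P)\ge(1-o(1))\Delta$.*

**Proof of Lemma A.2:** Let $\phi=d\nu/d\mu$. For $\omega\in\{0,\pm e_1,\dots,\pm e_J\}\subset\mathbb R^J$, define a prior as follows. Given the $x_r$, draw independent signs $t_{jr}$ with means $\omega_j\phi(x_r)$ for $r\ge1$. In class $r$, the predictor $X_j$ has law $\bar H$ if $t_{jr}=-1$. If $t_{jr}=1$, it has law $H_l$, with $l$ drawn independently and uniformly from $\{1,\dots,L\}$. In class $0$ it has law $H_0$. The predictors are independent within each class.

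First we locate the indices. Let $W_j$ be the vector of totals of the $x_r$ assigned to each of the laws $H_0,\dots,H_L,\bar H$ for predictor $j$. By (2.1), $M_j$ is a Lipschitz quadratic function of $W_j/\|W_j\|_1$. The mean total for each of $H_1,\dots,H_L$ is $K(2L)^{-1}\int x(1+\omega_j\phi)\,d\mu$, and that for $\bar H$ is $(K/2)\int x(1-\omega_j\phi)\,d\mu$. At these means the marginal law is $F_*$, whatever $\omega_j$ is. The index there equals $M_*+\omega_j\Delta$ for a constant $M_*$.

Given the $x_r$, apply bounded differences to $W_j$. Its conditional mean takes one of three forms, each with coordinatewise variance at most $K\int x^2d\mu$. Hence
$$E\max_j|M_j-M_*-\omega_j\Delta|\le\frac Cs\Big(\ell K\int x^2d\mu\Big)^{1/2}=o(\Delta). \tag{A.2}$$

Now sample $N_r\sim\text{Poisson}(x_r)$ observations from class $r$, and order them all at random. Their total number has mean $s$ and variance $o(s^2)$, so it is at least $n$ with probability tending to one. Given the total and the parameters, the observations are i.i.d. Apply an estimator with worst-case error $\mathcal E$ to the first $n$, reporting zero if there are fewer. By (A.2), uniformly in $\omega$,
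$$E_\omega\min\{\|\widehat M-M_*\mathbf 1-\Delta\omega\|_\infty,\,2\Delta\}\le\mathcal E+o(\Delta). \tag{A.3}$$

Next we compare the laws of the data. Consider the record consisting of all counts $N_r$, together with the signs of the classes having $N_r\ge2$. The sample can be generated from this record without knowing $\omega$, because a singleton has independent coordinates with law $\bar H$ whatever its signs. The likelihood ratio of the record under $\pm e_j$ with respect to $\omega=0$ is
$$Z_j^\pm=\prod_{r\ge1:\,N_r\ge2}\big(1\pm t_{jr}\,\nu_{N_r}/\mu_{N_r}\big).$$
Under $\omega=0$, we have $E(Z_i^+Z_j^+)=1$ for $i\ne j$. By (A.1), we also have $E(Z_j^\pm)^2\le e^{\beta\ell}$ with $\beta\to0$. Therefore
$$E_0\Big(\frac1J\sum_jZ_j^+-1\Big)^2\le\frac{(2J)^\beta-1}J\le2\beta\to0 .$$
So the uniform mixture over $\omega=e_j$ is within $o(1)$ of $\omega=0$ in total variation.

Put $Q=\min\{\|\widehat M-M_*\mathbf1\|_\infty,\Delta\}$. The loss in (A.3) is at least $Q$ when $\omega=0$, and at least $\Delta-Q$ when $\omega=e_j$. Adding the two bounds gives $2\mathcal E\ge(1-o(1))\Delta$. If $J=1$, both $\omega=1$ and $\omega=-1$ are within $o(1)$ of $\omega=0$. Their targets are $2\Delta$ apart, so the same argument gives $2\mathcal E\ge(2-o(1))\Delta$. ∎

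**Proof of Theorems 3.1 and 3.3(i):** For $J=1$, the two cases of Theorem 3.1 correspond to $d_n\to1/(\kappa-1)$ and $d_n\to\infty$. We treat all $J$ together.

Put $\lambda=n/R=h/A$. Suppose that either $k\ge1$ is fixed and $d_n$ is bounded, or $k\asymp d_n\to\infty$. Then $\log(k/\lambda)=\log A+\log(k/h)\sim\log A$. Thus $k/\lambda\to\infty$, and for every fixed $C>0$,
$$(Ck/\lambda)^k=\exp\{(1+o(1))\,hk/d_n\}. \tag{A.4}$$
Note also that $d_n=o(h)$, and that $\log T_d(\tau)=d\operatorname{arccosh}\tau+O(1)$.

*Upper bound.* Take $d=\lfloor d_*\rfloor$ in the finite case and $d=\lfloor(1-\epsilon)d_n\rfloor$ otherwise. If $d=0$, use the constant $1/12$. If $d\ge1$, then $\limsup d/d_n<1$, and we use (3.2). All positive $x_r$ lie in $[a,b]$, so $B\le1/\{12T_d(\tau)\}$.

Write $V(x)=xe^{-x}P(x)$. Then $P(0)=1$, and the $d$ zeros of $P$ lie in $[a,b]$. Hence
$$|v_{k+1}|=(k+1)|P^{(k)}(0)|\le(k+1)(d/a)^k\qquad(k\le d),$$
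and all later coefficients vanish. Using $\sum_rx_r=m$ and $d^k/k!\le e^d$, we obtain
$$\|v\|\le(Cd/\lambda)^d,\qquad S\le m\sum_{k=1}^d\frac{k+1}{k!}\Big(\frac{d^2b}{a^2}\Big)^k\le m(Cd/\lambda)^d .$$
Since $\ell/n=e^{-h}$, (A.4) shows that the remaining terms in Lemma A.1 are $O(e^{-ch})$ for some $c>0$. This is $o\{1/T_d(\tau)\}$, because $d=o(h)$. The upper bounds follow, on letting $\epsilon\downarrow0$ when $d_n\to\infty$.

*Lower bound.* Take $d=\lfloor d_*\rfloor$ in the finite case, now allowing integer $d_*$. Otherwise take $d=\lceil(1+\epsilon)d_n\rceil$. In both cases $\liminf(d+1)/d_n>1$. Fix $c_1<c_1'<c_2'<c_2$, and now set
$$a=2c_1'\lambda,\qquad b=2c_2'\lambda,\qquad\tau'=(b+a)/(b-a).$$

Let $z_0<\dots<z_d$ be the points of $[a,b]$ at which $T_d\{(a+b-2x)/(b-a)\}$ alternates between $1$ and $-1$. For $d=0$, take $z_0=a$. Let $\beta_i$ be the Lagrange weights for extrapolation to zero, so that $\sum_i\beta_iP(z_i)=P(0)$ whenever $\deg P\le d$. The sign of $\beta_i$ is $(-1)^i$, and hence $\sum_i|\beta_i|=T_d(\tau')$.

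Let $\nu$ be the positive multiple of $\sum_i\beta_ie^{z_i}z_i^{-1}\delta_{z_i}$ for which $\mu=|\nu|$ is a probability measure. Then $\nu_k=0$ for $2\le k\le d+1$. The Lagrange remainder formula gives
$$\Big|\sum_i\beta_ie^{z_i}-1\Big|\le\frac{e^bb^{d+1}}{(d+1)!}\to0,$$
since $b=o(d+1)$. Consequently,
$$\frac{\int x\,d\nu}{\int x\,d\mu}\ge\frac{1-o(1)}{e^bT_d(\tau')} .$$

Take $x_0=0$ and $K=\lceil2n/\int x\,d\mu\rceil$, so that $s\sim2n$ and $K\asymp R$. By Chebyshev's inequality, $\sum_rx_r/s\to1$ in probability. Thus (1.1) holds with probability tending to one. For $1\le l\le L$, let $H_l$ be uniform on $((l-1)/L,l/L)$. Then $D=(1-1/L)/6$, and
$$\Delta\ge\frac{(1-1/L)(1-o(1))}{12\,e^bT_d(\tau')} .$$

It remains to check (A.1). Since $|\nu_k|\le\mu_k$, (A.4) gives
$$K\sum_{k\ge2}\frac{\nu_k^2}{\mu_k}\le K\frac{b^{d+2}}{(d+2)!}\le Cn\Big(\frac{eb}{d+1}\Big)^{d+1}=o(ne^{-h})=o(\ell).$$
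Also $\ell Ks^{-2}\int x^2d\mu\le C\ell/R=Che^{-h}/A$, whereas $\Delta\ge e^{-o(h)}$. So Lemma A.2 applies.

In the finite case $b\to0$, and otherwise $b=o(d_n)$. Letting $L\to\infty$, $c_i'\to c_i$ and $\epsilon\downarrow0$ gives all the stated lower bounds. ∎

For arbitrary proportions we need a bound on the coefficients of (3.3), and a signed measure supported on its extrema.

**Lemma A.3.** *Let $\sigma\ge2$, fix $\epsilon\in(0,1/10)$, and put $g(t)=\{\sin(\epsilon t)/(\epsilon t)\}^4$.*

*(i) The coefficients of (3.3) satisfy $\|v\|\le Ce^{\sigma^2/8}$.*

*(ii) There is a signed measure $\nu^0$ on $(0,\infty)$, of total variation at most one, such that*
$$\int x\,d\nu^0=\frac{\pi g(\pi/2)}{\sigma^2},\qquad\int(x+x^2)\,d|\nu^0|\le\frac C{\sigma^2},\qquad\sum_{k\ge2}k^2|\nu^0_k|\le Ce^{-(1/8-\epsilon)\sigma^2}.$$

**Proof of Lemma A.3:** (i) The quantity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ does not increase when a positive number is added to $z$. Hence $|V(z)|\le\pi\sigma^{-2}e^{\sigma|\operatorname{Im}\sqrt z|}$.

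For $k\ge1$, apply Cauchy's formula to $e^zV(z)$ on the circle $z=ke^{i\theta}$. With $y=\sqrt k\,|\sin(\theta/2)|$ and $k!\le e\sqrt k\,(k/e)^k$, this gives
$$|v_k|\le\frac{C\sqrt k}{\sigma^2}\int_{-\pi}^{\pi}e^{\sigma y-2y^2}\,d\theta .$$
We have $\sigma y-2y^2\le\sigma^2/8+1-2y^2/\sigma^2$ and $y\ge\sqrt k\,|\theta|/\pi$. The integral is therefore at most $C\sigma k^{-1/2}e^{\sigma^2/8}$.

(ii) Put $z(t)=(t^2-\pi^2/4)/\sigma^2$ and
$$\nu^0=\frac4{\pi^2}\sum_{l\ge1}(-1)^{l+1}\frac{l^2g(l\pi)}{(l^2-1/4)^2}\,\delta_{z(l\pi)} .$$
Partial fractions give $\sum_{l\ge1}l^2/(l^2-1/4)^2=\pi^2/4$. Since $0\le g(l\pi)\le\min(1,Cl^{-4})$, the bounds on the total variation and on $\int(x+x^2)\,d|\nu^0|$ follow.

Integrate $t^2g(t)/\{(t^2-\pi^2/4)\sin t\}$ over squares centered at zero with half-side $(N+1/2)\pi$. The integrals tend to zero, because $4\epsilon<1$. The residue at each of $\pm\pi/2$ is $\pi g(\pi/2)/4$, so
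$$\sum_{l\ge1}(-1)^{l+1}\frac{l^2g(l\pi)}{l^2-1/4}=\frac\pi4\,g(\pi/2).$$
This is the formula for $\int x\,d\nu^0$.

For $k\ge2$, consider
$$\Phi_k(t)=\frac{t^2g(t)\,q_k(z(t))}{(t^2-\pi^2/4)^2\sin t}.$$
Its singularities at $0$ and $\pm\pi/2$ are removable. Its residues at the nonzero multiples of $\pi$ sum to $-\nu_k^0/2$. Integrate around the strip $|\operatorname{Im}t|\le\sigma^2/4$. The vertical sides at $\operatorname{Re}t=\pm(N+1/2)\pi$ contribute nothing in the limit. On the two horizontal lines,
$$|z|-\operatorname{Re}z\le\frac{\sigma^2}8+2,\qquad|\sin t|\ge\frac{e^{\sigma^2/4}}3,\qquad|g(t)|\le\frac{Ce^{\epsilon\sigma^2}}{|t|^4}.$$
Hence, on these lines,
$$\sum_{k\ge2}k(k-1)|\Phi_k(t)|=\frac{|t^2g(t)|\,e^{|z|-\operatorname{Re}z}}{\sigma^4|\sin t|}\le\frac{Ce^{-(1/8-\epsilon)\sigma^2}}{|t|^2}.$$
Integration proves the last bound. ∎

**Proof of Theorems 3.2 and 3.3(ii):** Put $\Lambda=\log(R/\ell)\to\infty$, so that $\delta=R/(n\Lambda)$. The hypotheses of Theorem 3.2 imply those of Theorem 3.3(ii) with $J=1$.

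*Upper bound.* Use (3.3) with $\sigma^2=4(1-\epsilon)\Lambda$. Since $|V(x)|\le\pi/\sigma^2$ for $x\ge0$,
$$B\le\frac{\pi R}{8m\sigma^2}=\frac{\pi\delta}{32(1-\epsilon)(1-2\epsilon)} .$$
We have $S\le R\|v\|^2$, and $\ell\le R$ for large $n$. By Lemma A.3(i), the other terms in Lemma A.1 total at most
$$C\sqrt{\ell/n}+C(R/n)e^{-\epsilon\Lambda/2}=o(\delta).$$
Now let $\epsilon\downarrow0$.

*Lower bound.* Take $\sigma^2=4\Lambda/(1-9\epsilon)$, $K=R-1$, $x_0=(1+\epsilon)n$ and $\nu=(1-\sigma^{-2})\nu^0$. Let
$$\mu=|\nu|+c\,\sigma^{-2}\sum_{k\ge1}k^{-7/2}\delta_k+c'\delta_0,$$
where $1/c=\sum_{k\ge1}k^{-7/2}$ and $c'\ge0$ makes the total mass one. Then $\int(x+x^2)\,d\mu\le C\sigma^{-2}$. In particular $K\int x\,d\mu=O(n\delta)=o(n)$, so $s\sim x_0$.

Take $L=2$, and let $H_1,H_0,H_2$ be uniform on $(0,1),(1,2),(2,3)$, respectively. Then $D=\frac14\int(H_1-H_2)^2dF_*\to\frac14$, and
$$\Delta\sim\frac{\pi g(\pi/2)(1-9\epsilon)}{32(1+\epsilon)}\,\delta .$$
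Since $q_k(k)\ge1/(e\sqrt k)$, we have $\mu_k\ge\sigma^{-2}k^{-4}/C$. Lemma A.3(ii) now gives
$$K\sum_{k\ge2}\frac{\nu_k^2}{\mu_k}\le CR\sigma^2\Big(\sum_{k\ge2}k^2|\nu_k|\Big)^2\le CR\Lambda\,e^{-\Lambda(1-8\epsilon)/(1-9\epsilon)}=o(\ell).$$
The second condition in (A.1) holds because $\ell R/(n\delta)^2=\Lambda^2e^{-\Lambda}\to0$. Apply Lemma A.2 and let $\epsilon\downarrow0$, so that $g(\pi/2)\to1$. ∎

**Proof of Theorem 3.3(iii):** Let $\beta\to0$ with $\beta\ge1/h$, and put $R'=\lceil\beta nh\rceil$. Then $\log(R'/\ell)\sim h$, and part (ii) gives $\mathcal E_J(\mathcal U_{R'})\asymp\beta$. The models $\mathcal U_R$ increase with $R$.

If $R=o(nh)$, the choice $\beta=\max\{R/(nh),1/h\}$ proves consistency. Conversely, suppose that along a subsequence $R\ge cnh$ and $\mathcal E=\mathcal E_J(\mathcal U_R)\to0$. The choice $\beta=\max(\sqrt{\mathcal E},1/h)$ gives $\mathcal E\ge\beta/C$, which is impossible.

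For the balanced model we argue along subsequences. If $R\le n$, then $\mathcal B_R\subset\mathcal U_{\lceil n/c_1\rceil}$, and consistency was just proved. If $R>n$, then $A\to\infty$ and $1/d_n=h^{-1}\log(R/n)+o(1)$. When this quantity tends to zero, part (i) gives consistency. Otherwise $d_n$ has a finite limit along a further subsequence. The lower bound in the proof of part (i) allows every finite limit, so the error stays away from zero. ∎
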